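# On the limits of higher-order spectral clustering under weighted stochastic block models

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order spectral clustering replaces the weighted adjacency matrix of a network by a matrix that sums edge weights over the copies of a small motif. Upper bounds of Guo, Zhang and Chang suggest that triangles can beat edges by an unbounded factor in dense networks with weak weights. We determine the gain exactly for every fixed connected motif $H$. We use their model, with a fixed number of equal communities, a fixed out-in ratio and i.i.d. positive weights. We assume exact $k$-means and $np^\Delta\ge(\log n)^5$, where $p$ is the edge probability and $\Delta$ is the maximum degree of $H$.

All motifs are governed by one statistic $R_n$, the largest row norm of the weight matrix divided by its estimated eigen-gap. For arbitrary weight distributions, the algorithm is consistent when $R_n$ stays below an explicit constant $\gamma_H$ by a fixed margin. Under a tightness condition, it is consistent only when $R_n\le\gamma_H+o_P(1)$. The constant is $1$ for edges and lies between $3$ and $3.63$ for triangles. For weights in $(0,1]$ we deduce the sharp worst-case threshold, and counterexamples to both main theorems of Guo, Zhang and Chang. The gain is unbounded exactly when the motif is anchored at pairwise non-adjacent vertices.

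## 1 Introduction

Many networks record the strength of each link as well as its presence. Spectral clustering is a standard way to find communities in such data, but it is sensitive to uneven weights. A few heavy edges at one node can create a large eigenvalue whose eigenvector describes that node rather than the communities.

*Higher-order spectral clustering* is a possible remedy. It works with a *motif adjacency matrix*, whose $(i,j)$ entry collects the copies of a small subgraph passing through $i$ and $j$ (Benson et al., 2016; Tsourakakis et al., 2017). Each entry then involves many weights, and one may hope that their noise averages out.

Guo, Zhang and Chang (2022), henceforth GZC, studied this idea for triangles under a *weighted stochastic block model* (WSBM). Their weights lie in $(0,1]$ and have mean $\alpha_n$, and their bounds depend on $d_n=n\alpha_np$. For a fixed number of communities, they state a misclustering rate $O(1/d_n)$ as soon as $d_n\gtrsim(\log n)^\beta$, where $\beta\in(0,1)$ is arbitrary. This improves on their edge-based bound when $d_n=o(\log n)$. They ask whether their concentration bound can be improved, how the two methods compare beyond upper bounds, and what role the weight distribution plays.

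We answer these questions for a fixed number $K$ of equal communities, with out-in ratio $1-\lambda$, exact $k$-means and the density condition (2.3) below. For triangles, this condition is stronger than that of GZC by a polylogarithmic factor.

- **The exact gain of a motif.** The edge-based method and all motif-based methods depend on the same statistic $R_n$, with thresholds $1$ and $\gamma_H$ respectively (Theorem 2). Sufficiency needs no assumption on the distribution of the positive weights. Necessity needs a tightness condition, which holds for the weights considered by GZC. For triangles,
$$\gamma_\triangle=3+\frac{3\lambda(1-\lambda)}{1+(K-1)(1-\lambda)^2}\le\frac{3(1+\sqrt2)}2 .$$
- **Lower bounds.** For weights in $(0,1]$ and finite $\gamma_H$, the worst-case threshold for $d_n$ is $\frac{K}{\lambda\gamma_H}\sqrt{2\log n/\log\log n}$ (Theorem 3). Thus the misclustering bound of GZC is false for $\beta<1/2$. Their concentration bound also fails when $d_n=o(\log n)$, and we find the correct worst-case order (Theorem 1).
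- **An unbounded gain.** Suppose that a motif is credited only to pairs of non-adjacent vertices, such as the two ends of a wedge. For weights in $(0,1]$, the rate $O_P(1/d_n)$ then holds whenever $1\ll d_n\lesssim\log n$ (Theorem 3).

After a review of related works, Section 2 sets up the model and defines $\gamma_H$. Section 3 states the results, Section 4 discusses them, and Section 5 concludes. All proofs are in the Supplementary Material.

### 1.1 Related works

Motif adjacency matrices and anchor sets come from Benson et al. (2016). Underwood et al. (2020) developed weighted versions, including anchored wedges. On the statistical side, Paul et al. (2018) proved concentration and misclustering upper bounds for the unweighted triangle matrix, and GZC adapted their argument to weights. More recently, van der Poel et al. (2026) used a signed triangle matrix to recover a planted triangle-dense subgraph. Xu et al. (2020) found optimal rates over all estimators in weighted block models. We know of no earlier necessary condition on the weights for motif-based spectral clustering.

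The obstruction we use is well known for ordinary adjacency matrices. Krivelevich and Sudakov (2003) showed that nodes of large degree govern the top eigenvalue of a very sparse random graph. The closest work is that of Benaych-Georges et al. (2019). They located the eigenvalues created by such nodes and identified the scale $\sqrt{\log n/\log\log n}$ in unweighted block models. The edge-based threshold in Theorem 3 is what their eigenvalue asymptotics predict, and we borrow their strategy of separating the heavy nodes from the rest.

Spectral norms were related to largest rows or entries by Seginer (2000) up to a constant, by Auffinger et al. (2009) for heavy tails, and by Tikhomirov and Youssef (2021) for sparse matrices with bounded entries. Our contribution is to determine how much of this obstruction survives in a motif matrix, and to carry the answer through the $k$-means step.

## 2 Framework

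For a matrix $Y$, we write $Y_{i*}$ for its $i$th row, $\|Y\|$ and $\|Y\|_F$ for its spectral and Frobenius norms, and $\|Y\|_{2\to\infty}=\max_i\|Y_{i*}\|_2$. The entrywise product is $\circ$. The abbreviation w.h.p. means with probability tending to one.

Fix $K\ge2$ and $\lambda\in(0,1)$. The $n$ nodes form communities $G_1,\dots,G_K$ of size $n/K$. Node $i$ has label $g_i$, and $\Theta$ is the $n\times K$ membership matrix. Put
$$\kappa(k,k')=1-\lambda+\lambda\mathbf 1(k=k').$$
In the WSBM, $A$ and $W$ are symmetric with zero diagonal, and for $i<j$,
$$W_{ij}=A_{ij}V_{ij},\qquad A_{ij}\sim\mathrm{Bernoulli}\big(p\,\kappa(g_i,g_j)\big),\qquad V_{ij}\sim f_n. \tag{2.1}$$
These variables are independent, $p=p_n$, and $f_n$ is a distribution on $(0,\infty)$. If $f_n$ has finite mean $\alpha_n$, we put $d_n=n\alpha_np$. The $K$th eigenvalue of the edge-based population matrix is then $\lambda d_n/K$.

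A *motif* $H$ is a fixed connected graph with at least two vertices marked as *anchors*. It has $r$ vertices, $m$ edges and maximum degree $\Delta$. All vertices are anchors unless we say otherwise. Let $\mathcal P$ be the set of ordered pairs of distinct anchors. The weighted motif adjacency matrix is
$$W^H_{ij}=\sum_{(a,b)\in\mathcal P}\ \sum_{\phi:\,\phi(a)=i,\ \phi(b)=j}\Big(\prod_{e\in E(H)}A_{\phi(e)}\Big)\sum_{e\in E(H)}W_{\phi(e)}, \tag{2.2}$$
where $\phi$ ranges over injections of the vertices of $H$ into the nodes.

For a single edge, $W^H=2W$. For the triangle, $W^H$ is six times the matrix $W^M$ of GZC. For the wedge (a path with two edges) anchored at its ends, $W^H$ is the off-diagonal part of $2(WA+AW)$. **Throughout the paper we assume**
$$np^\Delta\ge(\log n)^5. \tag{2.3}$$

**Algorithm 1** (higher-order spectral clustering).

1. Compute $W^H$.
2. Form the $n\times K$ matrix $U$ of its $K$ leading orthonormal eigenvectors.
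3. Return the membership matrix $\hat\Theta$ of an optimal $k$-means partition of the rows of $U$ into $K$ clusters.

Eigenvalues may be ranked by value or by absolute value, and ties may be broken arbitrarily. As in the proofs of GZC, step 3 uses a global optimum. Their loss $L(\hat\Theta,\Theta)$ is $K/n$ times the number of misclustered nodes, minimized over relabelings. The algorithm is *consistent* if $L(\hat\Theta,\Theta)\to0$ in probability.

We now define the gain. For $\omega\subseteq E(H)$, let $c(\omega)$ be the number of components of $(V(H),\omega)$, and put
$$w(\omega)=\lambda^{|\omega|}(1-\lambda)^{m-|\omega|}K^{c(\omega)-r}.$$
These are the random-cluster weights of Fortuin and Kasteleyn (1972). Set
$$N_c=\sum_\omega w(\omega)\,\#\{(a,b)\in\mathcal P:\ a,b\text{ are connected in }\omega\},$$
$$N_a=\sum_\omega w(\omega)\,\#\{(a,b)\in\mathcal P:\ ab\in\omega\},\qquad \gamma_H=\frac{mN_c}{N_a}. \tag{2.4}$$
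Thus $\gamma_H=\infty$ exactly when no two anchors are adjacent.

To interpret this constant, normalize $M=W^H/(n^{r-2}p^{m-1})$ and $Q=\sqrt{K/n}\,\Theta$. Give the vertices $u$ of $H$ independent uniform labels $\sigma_u\in\{1,\dots,K\}$, and define
$$\mathcal M_{ij}=\frac{md_n}{n}\sum_{(a,b)\in\mathcal P}\mathbb E\Big[\prod_{uv\in E(H)}\kappa(\sigma_u,\sigma_v)\,\Big|\,\sigma_a=g_i,\sigma_b=g_j\Big],$$
$$T_{ij}=\sum_{(a,b)\in\mathcal P,\ ab\in E(H)}\mathbb E\Big[\prod_{uv\in E(H)\setminus\{ab\}}\kappa(\sigma_u,\sigma_v)\,\Big|\,\sigma_a=g_i,\sigma_b=g_j\Big].$$
Counting injections gives $\|\mathbb EM-\mathcal M\|=O(d_n/n)$, so $\mathcal M$ is the population matrix. The number $T_{ij}$ is the limiting coefficient of the weight $W_{ij}$ in its own entry $M_{ij}$.

**Lemma 1.**

*(a) $\mathcal M=Q\Lambda Q^\intercal$ with $\Lambda=sI_K+s'1_K1_K^\intercal$, where $s=mN_cd_n$ and $0\le s'=O(d_n)$.*

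*(b) $T_{ij}$ equals $t=KN_a/\lambda$ if $g_i=g_j$, and a constant $t'\in[0,t]$ otherwise. Hence $\|T\circ Y\|\le t\|Y\|$ for all $Y$, and $s=t\gamma_H\lambda d_n/K$ if $\gamma_H<\infty$.*

*(c) $\gamma_H\ge m$. If all vertices are anchors, then $\gamma_H\le mr/2$.*

So the motif multiplies an individual weight by at most $t$, while it multiplies the eigen-gap by $t\gamma_H$.

## 3 Theoretical analysis

### 3.1 Higher-order spectral clustering

We begin with concentration. Our examples use the two-point distribution
$$f_n^*:\qquad V=1\ \text{ with probability }\frac{\alpha_n}{2-\alpha_n},\qquad V=\frac{\alpha_n}2\ \text{ otherwise}. \tag{3.1}$$
For $\alpha_n\in(0,1)$ it has mean $\alpha_n$, positive variance and support in $(0,1]$, as GZC require.

**Theorem 1.** *Assume (2.3), that the weights lie in $(0,1]$, and that $1\le d_n=o(\log n)$. Put*
$$D_n=\frac{\log n}{\log(\log n/d_n)}.$$

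*(a) If $\gamma_H<\infty$, then $\|W^H-\mathbb EW^H\|=O_P(n^{r-2}p^{m-1}\sqrt{D_n})$. For $f_n=f_n^*$,*
$$\|W^H-\mathbb EW^H\|\ge(t-o_P(1))\,n^{r-2}p^{m-1}\sqrt{D_n}.$$

*(b) If $\gamma_H=\infty$, then $\|W^H-\mathbb EW^H\|=O_P(n^{r-2}p^{m-1}\sqrt{d_n})$.*

For triangles, Theorem 1 of GZC asserts the order $\sqrt{n^3\alpha_np^5}=np^2\sqrt{d_n}$. Part (a) contradicts this because $D_n/d_n\to\infty$.

**Remark 1.** One gap in their argument is in the bounded-degree lemma (their Lemma 4). Its proof gives a failure probability of order $\exp(-c(\log n)^\beta)$ for a single node, but the conclusion is used for all $n$ nodes at once.

We turn to the main result, which allows unbounded weights. Let $\hat\alpha_n$ be the average weight of the observed edges, and put
$$\hat d_n=n\hat\alpha_np,\qquad R_n=\frac{\|W\|_{2\to\infty}}{\lambda\hat d_n/K}. \tag{3.2}$$
The statistic $R_n$ does not depend on the motif. For the converse we ask that $Z_n=\max\{\|W\|_{2\to\infty},\hat d_n\}$ have a deterministic order of magnitude:
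$$Z_n/b_n=O_P(1)\quad\text{and}\quad b_n/Z_n=O_P(1)\quad\text{for some deterministic }b_n>0. \tag{3.3}$$

**Theorem 2.** *Assume (2.3), and let $f_n$ be arbitrary distributions on $(0,\infty)$.*

*(a) If $R_n\le R$ w.h.p. for some constant $R<\gamma_H$, then Algorithm 1 is consistent.*

*(b) If (3.3) holds and Algorithm 1 is consistent, then $R_n\le R$ w.h.p. for every constant $R>\gamma_H$.*

**Remark 2.** Condition (3.3) holds whenever the weights lie in $(0,1]$ and $d_n\ge1$. Indeed, $\hat d_n/d_n\to1$ in probability. Also, $\|W\|_{2\to\infty}$ is a convex 1-Lipschitz function of independent variables in $[0,1]$, so its variance is bounded by the convex Poincaré inequality. One can therefore take $b_n=\max\{\mathbb E\|W\|_{2\to\infty},d_n\}$.

### 3.2 Comparison with edge-based spectral clustering

A single edge has $\gamma_H=1$, and every larger motif has $\gamma_H\ge2$. Under (2.3) and (3.3), a motif therefore succeeds whenever the edge-based method does. It tolerates exactly $\gamma_H$ times as much noise, as measured by $R_n$. The next theorem expresses this in the parameters of GZC.

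**Theorem 3.** *Assume (2.3), that the weights lie in $(0,1]$, and that $1\le d_n=O(\log n)$. Fix $\epsilon\in(0,1)$ and put*
$$d_H^*=\frac{K}{\lambda\gamma_H}\sqrt{\frac{2\log n}{\log\log n}}.$$

*(a) If $\gamma_H<\infty$ and $d_n\ge(1+\epsilon)d_H^*$, then $L(\hat\Theta,\Theta)=O_P(1/d_n)$.*

*(b) If $\gamma_H<\infty$, $d_n\le(1-\epsilon)d_H^*$ and $f_n=f_n^*$, then $L(\hat\Theta,\Theta)\ge1/8$ w.h.p.*

*(c) If $\gamma_H=\infty$ and $d_n\to\infty$, then $L(\hat\Theta,\Theta)=O_P(1/d_n)$.*

GZC illustrate their results with $\alpha_n\asymp\log n/n$ and $p\asymp(\log n)^{\beta-1}$. Here (2.3) holds for every motif, and $d_n\asymp(\log n)^\beta$. If $\beta<1/2$, then edges and triangles both fail for $f_n^*$, which contradicts their Theorem 2. So does every other fixed motif with two adjacent anchors. If $\beta\ge1/2$, then edges and triangles both achieve $O_P(1/d_n)$. The wedge anchored at its ends achieves this rate for every $\beta\in(0,1)$.

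Triangles still have a real advantage. For $(1+\epsilon)d^*_\triangle\le d_n\le(1-\epsilon)\gamma_\triangle d^*_\triangle$ and $f_n=f_n^*$, they succeed and edges fail. Table 1 lists values of the gain, computed from (2.4).

**Table 1.** Gains, and orders of the worst-case threshold under the assumptions of Theorem 3.

| Motif | $\gamma_H$ | Threshold for $d_n$ |
|---|---|---|
| Edge | $1$ | $\sqrt{\log n/\log\log n}$ |
| Wedge | $2+\frac{\lambda}{\lambda+K(1-\lambda)}$ | $\sqrt{\log n/\log\log n}$ |
| Triangle | $3+\frac{3\lambda(1-\lambda)}{1+(K-1)(1-\lambda)^2}$ | $\sqrt{\log n/\log\log n}$ |
| Wedge anchored at its ends | $\infty$ | $d_n\to\infty$ suffices |

For power-law weights, a finite gain does not change the range of consistency at all.

**Corollary 1.** *Assume (2.3) and $\gamma_H<\infty$. Let $\mathbb P(V>x)=x^{-\tau}$ for $x\ge1$, with $\tau>1$ fixed. Then Algorithm 1 is consistent if and only if $(n^2p)^{1/\tau}=o(np)$. For constant $p$, this means $\tau>2$.*

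## 4 Discussions

**Methodology.** Summing over motifs averages all the weights in an entry except one. If two anchors are adjacent, then $W_{ij}$ is repeated in a fixed proportion of the copies counted by $W^H_{ij}$. Its noise is reduced only by a constant factor, however many copies there are. Non-adjacent anchors remove this repetition.

Our lower bounds concern Algorithm 1 and are not information-theoretic. In this model the weights carry no information about the communities, and replacing them all by $1$ gives consistency by Theorem 2(a). The results measure how well motif summation removes noise from the weights.

**Theory.** The proof has three parts. First, $M-\mathcal M$ equals $T\circ(W-\mathbb EW)$ up to a low-rank term and a small error. Second, the norm of $W-\mathbb EW$ is controlled by the largest row norm with constant one. The reason is that a small tree of heavy edges is about as likely as a star with the same weights. Third, we pass from eigenvectors to $k$-means. When the algorithm fails, the true partition explains $o(1/\log n)$ of the variance of the embedding, whereas some partition always explains at least order $1/\log n$.

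**Extensions.** We do not settle the boundary case $R_n\to\gamma_H$, or whether (3.3) can be dropped. Growing $K$, densities below (2.3), induced copies of motifs, normalized Laplacians and local optima of Lloyd's algorithm are also outside our results.

## 5 Conclusion

In the dense balanced WSBM, the ability of a motif to withstand uneven weights is described by the single number $\gamma_H$. Triangles help, as GZC proposed, but by a factor between $3$ and $3.63$. To improve the order of the worst-case threshold with a fixed motif, it is necessary and sufficient to choose non-adjacent anchors.

---

# SUPPLEMENTARY MATERIAL

## A. Proof of main results

Write $\ell=\log n$, $\bar W=W-\mathbb EW$, $X=T\circ\bar W$ and $v_n=np\,\mathbb EV^2$. The letters $c,C$ denote positive constants that do not depend on $n$. All statements also hold along subsequences.

We use Chernoff's bound in the following form. For a sum $S$ of independent variables in $[0,b]$ with $\mathbb ES\le\mu\le u$,
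$$\mathbb P(S\ge u)\le(e\mu/u)^{u/b}. \tag{A.1}$$
Define
$$S_i=\sum_{j:\,g_j=g_i}W_{ij}^2,\qquad \pi_n(u)=\mathbb P(S_1>u).$$
Finner's (1992) inequality says that $\mathbb P(\bigcap E_i)\le\prod\mathbb P(E_i)^{1/2}$ if each of the underlying independent variables affects at most two of the events $E_i$. Hence, for every set $I$ of nodes,
$$\mathbb P\big(\max_{i\in I}S_i\le u\big)\le\exp\big(-|I|\pi_n(u)/2\big). \tag{A.2}$$

Neither Algorithm 1 nor $R_n$ changes when the weights are rescaled. After rescaling and truncation we will have one or both of the following, for a constant $C_0$:
$$\text{(N1)}\quad V\le C_0\ \text{ and }\ d_n\le C_0;\qquad\qquad\text{(N2)}\quad n\pi_n(C_0)\le C_0.$$
The next five lemmas are proved in Section B.

**Lemma 2 (Linearization).** *Under (N1),*
$$M=\mathcal M+X+\Xi Q^\intercal+Q\Xi^\intercal+\mathcal R,\qquad\|\mathcal R\|=O_P(1/\ell).$$
*Here $\Xi_{ik}=n^{-1/2}\sum_j\eta(g_i,g_j,k)\bar W_{ij}$, for a fixed function $\eta$ that is unchanged when one permutation of the labels is applied to all three arguments.*

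Independence gives
$$\mathbb E\|\Xi\|_F^2+\mathbb E\|XQ\|_F^2\le Cv_n. \tag{A.3}$$

**Lemma 3 (Light rows).** *Let $Z$ be a symmetric $n\times n$ matrix with zero diagonal and independent centered entries above it. Suppose $|Z_{ij}|\le1/2$ and $\mathbb EZ_{ij}^2\le1/n$. Then w.h.p. the principal submatrix on $\{i:\|Z_{i*}\|_2\le1\}$ has norm at most an absolute constant.*

**Lemma 4 (Heavy rows).** *Assume (N1).*

*(a) Under (N2), $np\,\mathbb EV^j=O(\ell^{-j/5})$ for each fixed $j\ge2$.*

*(b) If $n\pi_n(\rho^2)\to0$ for a constant $\rho>0$, then $v_n\to0$ and $\|\bar W\|\le\rho+o_P(1)$.*

**Lemma 5 (Success).** *Assume (N1), $d_n=1$ and $v_n\to0$. If $\|X\|\le s-c$ w.h.p. for some $c>0$, then $L(\hat\Theta,\Theta)=O_P(v_n+\ell^{-2})$.*

**Lemma 6 (Failure).** *Assume (N1), (N2) and $\gamma_H<\infty$. For every constant $\rho>\limsup\gamma_H\lambda d_n/K$,*
$$\mathbb P\big(L(\hat\Theta,\Theta)\ge1/8\big)\ge\big(1-e^{-n\pi_n(\rho^2)/(2K)}\big)^K-o(1).$$

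### Proof of Lemma 1

Expanding the product gives
$$\prod_{uv\in E(H)}\kappa(\sigma_u,\sigma_v)=\sum_\omega\lambda^{|\omega|}(1-\lambda)^{m-|\omega|}\,\mathbf 1(\sigma\text{ is constant on each component of }\omega).$$
Given $\sigma_a=k$ and $\sigma_b=k'$, the indicator has mean $K^{c(\omega)-r+1}\mathbf 1(k=k')$ if $\omega$ connects $a$ to $b$. Otherwise it has mean $K^{c(\omega)-r}$. This proves (a).

The same expansion over $E(H)\setminus\{ab\}$ shows that $0\le t'\le t$. When $k=k'$, the conditional mean equals $K^{c(\omega\cup\{ab\})-r+1}$ in both cases. Summing gives $t=KN_a/\lambda$. The matrix $T\circ Y$ is $t'Y$ plus $t-t'$ times the block-diagonal part of $Y$, and that part has norm at most $\|Y\|$. This proves (b).

For (c), adjacent anchors are connected, so $N_c\ge N_a$. A component with $k$ vertices has $\binom k2$ pairs and at least $k-1$ edges. Thus $N_c\le rN_a/2$ when all vertices are anchors. ∎

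### Proof of Theorem 1

Apply Lemma 2 and (A.3) to $W/d_n$, and scale back. Since $v_n\le d_n$ in the original scale,
$$\|M-\mathbb EM-X\|=O_P(\sqrt{d_n}+d_n/\ell)=O_P(\sqrt{d_n}). \tag{A.4}$$
If $\gamma_H=\infty$, then $X=0$, which proves (b).

Put $y=\ell/d_n\to\infty$, so that $D_n/d_n=y/\log y\to\infty$. By (A.1),
$$\mathbb P\Big(\sum_jW_{1j}^2\ge2D_n\Big)\le n^{-2+o(1)}. \tag{A.5}$$
So w.h.p. every row of $\bar W/(2\sqrt{D_n})$ has norm at most $1$. Lemma 3 gives $\|X\|\le t\|\bar W\|\le C\sqrt{D_n}$ w.h.p., and the upper bound follows.

Now take $f_n^*$, fix $\xi\in(0,1)$, and put $k=\lfloor\xi D_n\rfloor+1$. The number of within-community edges of weight $1$ at node $1$ is binomial with parameters $n/K-1$ and $\nu/n$, where $d_n/2\le\nu\le d_n$. It equals $k$ with probability at least
$$\Big(\frac{\nu}{2Kk}\Big)^ke^{-\nu}\ge(4Ky)^{-k}e^{-d_n}=n^{-\xi-o(1)}.$$
Therefore
$$n\pi_n(\xi D_n)\to\infty. \tag{A.6}$$
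By (A.2), w.h.p. some $S_i$ exceeds $\xi D_n$. The corresponding row of $X$ has norm at least $t\sqrt{\xi D_n}-o(1)$. Since $\xi$ is arbitrary, (A.4) gives the lower bound. ∎

### Proof of Theorem 2

For weights bounded by a constant, Chebyshev's inequality for the total weight and for the number of edges gives
$$\hat d_n=(1+o_P(1))d_n+o_P(1). \tag{A.7}$$

**Part (a).** We first reduce to (N1). Let $\Sigma=\sum_{i<j}W_{ij}$, and let $\varsigma>0$ be a median of $\Sigma$. The number of edges is of order $n^2p$ w.h.p. The hypothesis therefore gives a constant $C$ such that $\max W_{ij}\le C\Sigma/n$ w.h.p. Put $b=2C\varsigma/n$.

Order the pairs of nodes, and let $E_e$ be the event that $e$ is the first pair with $W_e>b$. The event $\{\Sigma-W_e\le\varsigma\}$ has probability at least $1/2$, is independent of $W_e$, and is decreasing in the other weights. By Harris's inequality, its probability given $E_e$ is at least $1/2$. When both events occur and $n>2C$,
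$$\frac{W_e}{\Sigma}>\frac b{b+\varsigma}>\frac Cn.$$
Summing over the disjoint events $E_e$ gives
$$\mathbb P(\max W_{ij}>b)\le2\,\mathbb P(\max W_{ij}>C\Sigma/n)\to0.$$

We may thus replace $V$ by $\min(V,b)$, which leaves $W$ unchanged w.h.p. In the truncated model $nd_n/2\ge\mathbb E\Sigma\ge\varsigma/3$, so $b\le3Cd_n$. Rescale so that $d_n=1$. Then (N1) holds, and $\hat d_n\to1$ in probability.

Choose $R'\in(R,\gamma_H)$ and put $\rho=R'\lambda/K$. Then $\max_iS_i\le\rho^2$ w.h.p., and (A.2) forces $n\pi_n(\rho^2)\to0$. Lemma 4(b) gives $v_n\to0$ and $\|X\|\le t\rho+o_P(1)$. By Lemma 1 we have $t\rho<s$, also when $t=0$. Lemma 5 proves consistency.

**Part (b).** Suppose that $\mathbb P(R_n>R)\ge c_1>0$ along a subsequence, for a constant $R>\gamma_H$. We show that the algorithm is not consistent.

Rescale so that $b_n=1$. A superscript $(x)$ will refer to the weights $\min(V,x)$, where $x$ is a constant. By (3.3),
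$$\delta(x):=\limsup_n\mathbb P(W^{(x)}\ne W)\to0\quad\text{as }x\to\infty.$$
Every truncated model satisfies (N1), by (A.7) and $\hat d_n^{(x)}\le Z_n$. It satisfies (N2), by (A.2) and $\max_iS_i^{(x)}\le Z_n^2$.

Fix $x_1$ with $\delta(x_1)<c_1/4$, and pass to a subsequence on which $d_n^{(x_1)}\to d_\infty$. For $x\ge x_1$, we have $\hat d_n^{(x)}=\hat d_n^{(x_1)}$ with probability at least $1/2$. Hence (A.7) gives $d_n^{(x)}\to d_\infty$ as well. Letting $x$ grow shows that $\hat d_n\to d_\infty$ in probability.

There are now constants $\rho'>\rho>\gamma_H\lambda d_\infty/K$ such that, for large $n$,
$$\mathbb P(\|W\|_{2\to\infty}>\rho')\ge c_1/2.$$
If $d_\infty>0$, this follows from the assumption on $R_n$. If $d_\infty=0$, it follows from $1/Z_n=O_P(1)$. The same event for $W^{(x_1)}$ has probability at least $c_1/4$.

Under (N1) we have $\|W\|_{2\to\infty}\le\|\bar W\|+o(1)$. Lemma 4(b) therefore shows that $n\pi_n^{(x_1)}(\rho^2)$ does not tend to zero. Pass to a subsequence on which it is at least some $c_2>0$. By monotonicity the same bound holds for every $x\ge x_1$. Applying Lemma 6 to $W^{(x)}$, we obtain for the original model
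$$\liminf_n\mathbb P\big(L(\hat\Theta,\Theta)\ge1/8\big)\ge\big(1-e^{-c_2/(2K)}\big)^K-\delta(x).$$
The right side is positive for large $x$. ∎

### Proof of Theorem 3

(a) Put $\rho=\frac{1+\epsilon/2}{1+\epsilon}\cdot\frac{\gamma_H\lambda}K$ and $u=\rho^2d_n^2$. Then $u\ge2(1+\epsilon)\ell/\log\ell$ and $u/d_n\ge\ell^{1/2-o(1)}$. By (A.1), $\pi_n(u)\le n^{-1-\epsilon+o(1)}$.

Divide the weights by $d_n$. The rescaled model satisfies (N1) and $n\pi_n(\rho^2)\to0$, and its value of $v_n$ is at most the original $1/d_n$. Since $t\rho<s$ in that model, Lemmas 4(b) and 5 give the claim.

(b) The function $d\mapsto d^2\log(\ell/d)$ is increasing on $[1,d_H^*]$ for large $n$. Evaluating it at $(1-\epsilon)d_H^*$ gives
$$\limsup\frac{\gamma_H\lambda}{K}\cdot\frac{d_n}{\sqrt{D_n}}\le1-\epsilon.$$
Divide the weights by $\sqrt{D_n}$. Then (N1) holds, and (N2) follows from (A.5). For $\rho=1-\epsilon/2$, (A.6) gives $n\pi_n(\rho^2)\to\infty$. Lemma 6 gives the claim.

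(c) Divide the weights by $d_n$ and apply Lemma 5 with $X=0$. ∎

### Proof of Corollary 1

Put $w_n=(n^2p)^{1/\tau}$ and $b_n=\max(w_n,np)\ge n^{1/\tau}$. By the law of large numbers, $\hat d_n/(np)\to\tau/(\tau-1)$ in probability. Also, $\mathbb P(\max W_{ij}\le xw_n)\to\exp(-cx^{-\tau})$ for every $x>0$.

Fix $1<\tau'<\min(\tau,2)$ and $x>0$. After truncation at $xb_n$, a squared row norm has mean at most
$$np\,\mathbb EV^{\tau'}(xb_n)^{2-\tau'}=O(b_n^{3-\tau'}).$$
By (A.1), it exceeds $k(xb_n)^2$ with probability $O(b_n^{(1-\tau')k})$. This is $o(1/n)$ for a large $k$ that does not depend on $x$. So, outside an event of vanishing probability, $\max W_{ij}\le xb_n$ implies $\|W\|_{2\to\infty}\le\sqrt k\,xb_n$. This proves (3.3).

If $w_n=o(np)$, the same implication gives $R_n\to0$ in probability, and Theorem 2(a) applies. Otherwise $w_n\ge cnp$ along a subsequence. There $R_n$ exceeds any given constant with probability bounded away from zero, and Theorem 2(b) rules out consistency. ∎

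## B. Proof of auxiliary lemmas

### Proof of Lemma 2

Fix $(a,b)\in\mathcal P$, an edge $e$ of $H$, and labels $\sigma=(\sigma_u)$. All injections below send each vertex $u$ into $G_{\sigma_u}$. For a subgraph $F\subseteq H$ containing $e$, and an injection $\phi$ of $V(F)$, put
$$y^F_\phi=n^{2-|V(F)|}\,W_{\phi(e)}\prod_{e'\in E(F)\setminus\{e\}}\frac{A_{\phi(e')}}p,\qquad Y_u^F(i)=\sum_{\phi:\,\phi(u)=i}y_\phi^F.$$
Then $M$ is the sum, over the finitely many choices of $(a,b,e,\sigma)$, of the matrices
$$M^*_{ij}=\sum_{\phi:\,\phi(a)=i,\ \phi(b)=j}y^H_\phi.$$

**Step 1: Uniform counts.** Let $\mathcal E$ be the event that the following three estimates hold, with sufficiently large implied constants.

(i) Every row sum of $W$ is $O(\ell)$.

(ii) For every set $I$ of at most $\Delta$ nodes and every label $k$,
$$\frac1n\sum_{j\in G_k\setminus I}\ \prod_{i\in I}\frac{A_{ij}}p=\frac{1+O(\ell^{-2})}K\prod_{i\in I}\kappa(g_i,k).$$

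(iii) For every node $i$, labels $k,k'$, and $\varepsilon,\varepsilon'\in\{0,1\}$ with $\varepsilon+\varepsilon'\le\Delta$,
$$\frac1n\sum_{\substack{j\in G_k\setminus\{i\}\\ j'\in G_{k'}\setminus\{i\}}}W_{jj'}\Big(\frac{A_{ij}}p\Big)^{\varepsilon}\Big(\frac{A_{ij'}}p\Big)^{\varepsilon'}=\frac{d_n}{K^2}\kappa(k,k')\kappa(g_i,k)^\varepsilon\kappa(g_i,k')^{\varepsilon'}+O(\ell^{-2}).$$

Estimate (i) follows from (A.1). In (ii), the summands are independent and at most $\ell^{-5}$, including the factor $1/n$. In (iii), condition on row $i$ of $A$, assumed to satisfy (ii), and group the terms by unordered pairs. The summands are then independent and $O(\ell^{-5})$, and the conditional mean has the stated form. Bernstein's inequality and a union bound show that $\mathcal E$ holds w.h.p.

On $\mathcal E$, we can sum over the images of the vertices outside $e\cup\{u\}$ one at a time, using (ii). Excluding nodes already used costs $O(\ell^{-5})$ at each step. All terms are nonnegative, so the total relative error is $O(\ell^{-2})$. With (i) and (iii), we obtain for $i\in G_{\sigma_u}$
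$$Y_u^F(i)=\begin{cases}c_\sigma\sum_{j\in G_{\sigma_{u'}}}W_{ij}+O(1/\ell),&e=uu',\\[2pt] c'_\sigma d_n+O(1/\ell),&u\notin e.\end{cases} \tag{B.1}$$
The constants are
$$c_\sigma=K^{2-|V(F)|}\prod_{vv'\in E(F)\setminus\{e\}}\kappa(\sigma_v,\sigma_{v'}),\qquad c_\sigma'=K^{1-|V(F)|}\prod_{vv'\in E(F)}\kappa(\sigma_v,\sigma_{v'}).$$
In particular, $Y_u^F(i)\le C\ell$ on $\mathcal E$.

**Step 2: The case $e=ab$.** The same summation with $F=H$ gives $M^*_{ij}=(c_\sigma+O(\ell^{-2}))W_{ij}$ on $G_{\sigma_a}\times G_{\sigma_b}$. By (i), the error has absolute row and column sums $O(1/\ell)$, and hence norm $O(1/\ell)$. The main terms of this case add up to $T\circ W$.

**Step 3: The case $e\ne ab$.** After transposing if necessary, assume $b\notin e$. Let $F=H-b$. For $j\in G_{\sigma_b}$,
$$M^*_{ij}=\frac1n\sum_{\psi:\,\psi(a)=i,\ j\notin\mathrm{im}\,\psi}y_\psi^F\,\chi_\psi(j),\qquad\chi_\psi(j)=\prod_{u:\,ub\in E(H)}\frac{A_{j\psi(u)}}p.$$
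Let $M'$ be the matrix obtained by replacing $\chi_\psi(j)$ with its mean $\bar\chi=\prod_{u:\,ub\in E(H)}\kappa(\sigma_u,\sigma_b)$. We claim that $\|M^*-M'\|=O_P(1/\ell)$.

Let $J$ be an independent, uniformly random set of nodes. Let $Z^J$ consist of the terms of $M^*-M'$ with $j\in J$ and $\mathrm{im}\,\psi\subseteq J^c$. Then $M^*-M'=2^r\,\mathbb E_JZ^J$.

Condition on $J$ and on the weighted graph inside $J^c$. The columns $z_j$ of $Z^J$ are then independent and centered. We may assume that the sums $Y_u^F(i)$, restricted to injections into $J^c$, are at most $C\ell$, since otherwise $\mathcal E$ fails.

The covariance of $\chi_\psi(j)$ and $\chi_{\psi'}(j)$ vanishes unless the images of $\psi$ and $\psi'$ meet, and it is at most $p^{-\Delta}$ in absolute value. For fixed $\psi$, the sum of $y^F_{\psi'}$ over the $\psi'$ that meet it is at most $r^2C\ell$. Bounding absolute row sums gives
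$$\Big\|\sum_j\mathbb Ez_jz_j^\intercal\Big\|\le\frac{C\ell^2}{np^\Delta}\le C\ell^{-3}.$$
On $\mathcal E$ we also have $\|z_j\|_\infty\le C\ell/(np^\Delta)$ and $\|z_j\|_1\le Y_b^H(j)+C\ell\le C'\ell$. Hence $\|z_j\|_2^2\le C\ell^{-3}$ on $\mathcal E$.

For independent positive semidefinite $n\times n$ matrices $P_j$ with $\|P_j\|\le B$, the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) gives
$$\mathbb E\Big\|\sum_jP_j\Big\|\le(e-1)\Big\|\sum_j\mathbb EP_j\Big\|+B\log n.$$
Apply it to $P_j=z_jz_j^\intercal\mathbf 1(\|z_j\|_2^2\le C\ell^{-3})$. We get $\mathbb E[\|Z^J\|^2\mathbf 1_{\mathcal E}]\le C\ell^{-2}$. Averaging over $J$ proves the claim.

**Step 4: Collecting the terms.** Dropping the restriction $j\notin\mathrm{im}\,\psi$ changes $M'$ by a nonnegative matrix with row and column sums $O(\ell/n)$. What remains is the rank-one matrix
$$n^{-1}\bar\chi\,Y_a^F(i)\,\mathbf 1(g_j=\sigma_b).$$
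Substituting the main term of (B.1) costs $O(1/\ell)$ in norm.

Every $M^*$ has now been approximated by an affine function of $W$. Up to $O(1/n)$ in norm, the mean of that approximation equals
$$\frac{d_n}nK^{2-r}\prod_{uv\in E(H)}\kappa(\sigma_u,\sigma_v)$$
on $G_{\sigma_a}\times G_{\sigma_b}$, and zero elsewhere. These means add up to $\mathcal M$.

The centered parts with $e=ab$ add up to $X$. Those with $a\in e$ and $b\notin e$ add up to a matrix $\Xi Q^\intercal$ of the stated form, and the opposite case gives its transpose. There is no centered part when $a,b\notin e$. The invariance of $\eta$ follows from that of $\kappa$. ∎

### Proof of Lemma 3

We use two results of Benaych-Georges et al. (2020), numbered as in arXiv:1704.02945. They concern the nonbacktracking matrix
$$B_{(i,j),(k,k')}=Z_{kk'}\mathbf 1(j=k,\ i\ne k').$$

- Their Theorem 2.5, with their parameters $q=2$ and $\kappa=1$, applies under our hypotheses. It says that for $x\ge1$ the spectral radius of $B$ is at least $x$ with probability at most $Cn^{3-2c\log x}$, with absolute constants.
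- Their Lemma 4.1 says that a real $x>\max|Z_{ij}|$ is an eigenvalue of $B$ if and only if $D(x)-Z(x)$ is singular. Here $D(x)$ is diagonal and
$$Z(x)_{ij}=\frac{xZ_{ij}}{x^2-Z_{ij}^2},\qquad D(x)_{ii}=1+\sum_j\frac{Z_{ij}^2}{x^2-Z_{ij}^2}.$$

We argue as in their Proposition 4.2. Choose an absolute $\theta\ge2$ that exceeds the spectral radius w.h.p. The matrix $D(x)-Z(x)$ is then nonsingular for $x\ge\theta$, and it tends to the identity as $x\to\infty$. Hence $Z(\theta)\preceq D(\theta)$.

On the set $I=\{i:\|Z_{i*}\|_2\le1\}$ we have $D(\theta)_{ii}\le2$. Since $|\theta Z(\theta)_{ij}-Z_{ij}|\le Z_{ij}^2$, we also have $\|(\theta Z(\theta)-Z)_{II}\|\le1$. So the largest eigenvalue of $Z_{II}$ is at most $2\theta+1$. The same argument applies to $-Z$. ∎

### Proof of Lemma 4

For $x\ge\ell^{-2/3}$, let $\mathcal G_x$ be the graph of edges with weight above $x$. Let $\mu_x$ be the measure $npf_n$ restricted to $(x,\infty)$. Its mass $\nu_x$ is at most $C_0/x$. Call the sum of the squared weights of a set of edges its *energy*, and put
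$$q_k(u)=\frac1{k!}\,\mu_x^{\otimes k}\{w_1^2+\dots+w_k^2>u\}.$$

Node $1$ has exactly $k$ within-community edges in $\mathcal G_x$, of energy above $u$, with probability
$$\binom{n/K-1}k\,n^{-k}\,k!\,q_k(u)\,(1-\nu_x/n)^{n/K-1-k}.$$
Consequently, for $k\le\ell$ and large $n$,
$$q_k(u)\le(2K)^ke^{\nu_x}\pi_n(u). \tag{B.2}$$

**Part (a).** Take $x=\ell^{-2/5}$ and $k=\lfloor C_0/x^2\rfloor+1$. Then $q_k(C_0)=\nu_x^k/k!$. By (B.2) and (N2),
$$\nu_x\le2Kk\,n^{-(1-o(1))/k}\le\exp(-c\ell^{1/5}).$$
Thus $np\,\mathbb EV^j\le x^{j-1}d_n+C_0^j\nu_x=O(x^{j/2})$ for $j\ge2$.

**Part (b).** After enlarging $C_0$, (N2) holds, so $v_n\to0$ by (a). Fix $\delta>0$. We show that w.h.p. $\|\bar W\|\le\rho+C\delta$, with $C$ absolute.

**Step 1: Counting subgraphs.** Fix $h$, let $k\le\ell$, and let $\mathcal A\subseteq\mathbb R^k$ be invariant under permutations. Consider the connected subgraphs of $\mathcal G_x$ with $k$ edges, a vertex cover of size at most $h$, and weights in $\mathcal A$. Their expected number is at most
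$$n\,C_h^k\,\mu_x^{\otimes k}(\mathcal A)/k!. \tag{B.3}$$
Indeed, such a graph has $v\le k+1$ nodes. There are at most $n^v/v!$ choices for these nodes, and at most $2^{(h+1)v}$ choices for the cover and the edges. The law of each weight on $(x,\infty)$ is bounded by $\mu_x/n$. If we count only subgraphs containing a cycle, then $v\le k$, and the factor $n$ in (B.3) can be omitted.

First take $x=\delta$. A connected subgraph of $\mathcal G_\delta$ with energy above $\rho^2$ contains one with the same property and at most $\rho^2/\delta^2+1$ edges. By (B.2) and (B.3), the expected number of the latter is $O(n\pi_n(\rho^2))=o(1)$. So w.h.p.
$$\text{every component of }\mathcal G_\delta\text{ has energy at most }\rho^2. \tag{B.4}$$

From now on, $x=\ell^{-2/3}$. By (A.1), w.h.p. all degrees in $\mathcal G_x$ are at most $k_0=4\ell/\log\ell$. For $k=O(k_0)$, the factors $C^k$ and $e^{\nu_x}$ are $n^{o(1)}$. Hence $q_k(\rho^2)\le n^{-1+o(1)}$ uniformly in this range.

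Let $j=\lceil\rho^2/\delta^2\rceil$. Concatenating $j$ lists of $k$ weights, and using $(jk)!\le j^{jk}(k!)^j$, gives
$$q_k(\delta^2)^j\le j^{jk}q_{jk}(\rho^2).$$
Therefore, uniformly for $k=O(k_0)$,
$$q_k(\delta^2)\le n^{-1/j+o(1)}. \tag{B.5}$$

Call a set of edges *divisible* if it splits into two parts with energies above $\rho^2$ and $\delta^2$ respectively. The set $\mathcal A$ of divisible lists of $k$ weights satisfies
$$\frac{\mu_x^{\otimes k}(\mathcal A)}{k!}\le\sum_{i=1}^{k-1}q_i(\rho^2)\,q_{k-i}(\delta^2)\le n^{-1-1/j+o(1)}.$$
Fix $h$ with $h\delta^2/2\ge\rho^2+\delta^2+C_0^2$, and sum (B.3) over $k\le hk_0$. With (B.5), we find that w.h.p. every connected subgraph of $\mathcal G_x$ with a vertex cover of size at most $h$ has two properties:

- it is not divisible;
- if its energy exceeds $\delta^2$, it is a tree.

**Step 2: Edges at heavy nodes.** Let $Y_{ij}=W_{ij}\mathbf 1(W_{ij}>x)$, and call $i$ *heavy* if $\|Y_{i*}\|_2>\delta$. Let $\mathcal F$ consist of the edges of $\mathcal G_x$ that meet a heavy node, and let $Y^{\mathcal F}$ be its weighted adjacency matrix.

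Suppose that a component of $\mathcal F$ has at least $h$ heavy nodes. We can choose $h$ of them whose incident edges form a connected graph. That graph has energy above $h\delta^2/2$. Collecting edges until their energy first exceeds $\delta^2$ shows that it is divisible, which is impossible. So every component has fewer than $h$ heavy nodes. These nodes cover its edges, so it is a tree and is not divisible.

It follows that in each component, either the total energy is at most $\rho^2+2\delta^2$, or the edges of weight at most $\delta$ have energy at most $\delta^2$. Otherwise, collecting such edges would again show divisibility.

A weighted forest is bipartite, so its norm is at most the square root of the largest energy of a component. In the second case we apply this separately to the edges of weight at most $\delta$ and to the others, using (B.4). In both cases,
$$\|Y^{\mathcal F}\|\le\rho+2\delta.$$

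**Step 3: The remaining edges.** Let $I$ be the set of nodes that are not heavy. Here a subscript $II$ sets the rows and columns outside $I$ to zero. Put $W'=W-Y$ and $Y'_{ij}=Y_{ij}\mathbf 1(Y_{ij}\le\delta)$. Since $Y_{II}=Y'_{II}$,
$$\bar W=Y^{\mathcal F}+(W'-\mathbb EW')+(Y'-\mathbb EY')_{II}-(\mathbb E(Y-Y'))_{II}-\big(\mathbb EY-(\mathbb EY)_{II}\big).$$

The squared row norms of $(W'-\mathbb EW')/(2\delta)$ have mean $o(1)$, and their summands are $O(\ell^{-4/3})$. By (A.1), w.h.p. they are all at most $1$. The rows of $(Y'-\mathbb EY')/(2\delta)$ indexed by $I$ have norm at most $1/2+o(1)$. Since $v_n\to0$, Lemma 3 applies to both matrices. It bounds the second and third terms by $C\delta$.

The fourth term has norm at most $v_n/\delta=o(1)$. The expected number of heavy nodes is at most $nv_n/\delta^2=o(n)$, and the entries of $\mathbb EY$ are at most $C_0/n$. So the fifth term has Frobenius norm $o_P(1)$. ∎

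### Proof of Lemma 5

Put $N=M-\mathcal M$ and $\epsilon_n=\|NQ\|$. By Lemma 2 and (A.3), $\epsilon_n=O_P(\sqrt{v_n}+1/\ell)$, and $\|N\|\le s-c/2$ w.h.p.

Since $Q^\intercal MQ\succeq(s-\epsilon_n)I_K$, every leading eigenpair $(z,u)$ has $|z|\ge s-\epsilon_n$. With $P=I-QQ^\intercal$ we have $zPu=PNu$, so
$$(s-\epsilon_n)\|Pu\|_2\le\epsilon_n+(s-c/2)\|Pu\|_2.$$
Thus $\|PU\|_F\le C\epsilon_n$ w.h.p. It follows that $\|U-QO\|_F\le C\epsilon_n$ for some orthogonal matrix $O$.

We finish with the standard argument of Lei and Rinaldo (2015). Let the $i$th row of $\hat U$ be the $k$-means center assigned to node $i$. Optimality gives $\|\hat U-QO\|_F\le2\|U-QO\|_F$. Rows of $QO$ from different communities are at distance $\sqrt{2K/n}$.

For all but $Cn\epsilon_n^2$ nodes, $\hat U_{i*}$ is at less than half this distance from $(QO)_{i*}$. Such nodes have different centers if they lie in different communities. Every community contains such nodes w.h.p., and there are only $K$ centers. So all these nodes are correctly clustered, and $L(\hat\Theta,\Theta)\le C\epsilon_n^2$. ∎

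### Proof of Lemma 6

**Step 1: There are $K$ eigenvalues above $s$.** Let $\mathcal H$ be the event that each community $G_k$ contains a node $i_k$ with $S_{i_k}>\rho^2$. The diagonal blocks of $W$ are independent, so (A.2) gives
$$\mathbb P(\mathcal H)\ge\big(1-e^{-n\pi_n(\rho^2)/(2K)}\big)^K.$$
We work on $\mathcal H$ and discard events of vanishing probability.

Take $i_k$ to be the first such node, and let $w_k$ be row $i_k$ of $W$ with the entries outside $G_k$ set to zero. With $e_i$ denoting the coordinate vectors, put
$$x_k=\frac1{\sqrt2}\Big(e_{i_k}+\frac{w_k}{\|w_k\|_2}\Big).$$
These vectors are nonnegative and orthonormal. Row sums of $W$ are $O(\ell)$, so $\|x_k\|_1=O(\ell)$. Since $W$ has nonnegative entries,
$$x_k^\intercal Xx_k\ge t\|w_k\|_2-O(\ell^2/n)\ge t\rho-o(1).$$
Given the diagonal blocks, $x_k^\intercal Xx_{k'}$ has mean zero and variance $O(1/n)$ for $k\ne k'$.

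We have $\mathcal M\succeq0$, and $\|\Xi\|=o_P(1)$ by (A.3) and Lemma 4(a). Lemma 2 and the min–max principle show that $M$ has $K$ eigenvalues that are at least $t\rho-o_P(1)$. By Lemma 1(b) and the choice of $\rho$, there is $c>0$ such that every leading eigenvalue $z$ satisfies
$$|z|\ge s+c. \tag{B.6}$$

**Step 2: Moment estimates.** Put $\Phi=[Q,\Xi]$, an $n\times2K$ matrix. For each fixed $j\ge0$ we claim that
$$\mathbb E\|X^j\Phi\|_F^2=O(\ell^{-2j/5}),\qquad\Phi^\intercal X^j\Phi=\Gamma_j+O_P(n^{-1/2}), \tag{B.7}$$
where $\Gamma_j=\mathbb E\,\Phi^\intercal X^j\Phi$.

An entry in row $i$ of $X^j\Phi$ is $n^{-1/2}$ times a sum over walks from $i$ of length $j'\in\{j,j+1\}$. Each walk contributes a bounded deterministic coefficient times the product of the entries of $\bar W$ along it. In the second moment, a pair of walks contributes only if every edge of their union is used at least twice.

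The union is connected. If it has $k$ edges, it has at most $k$ nodes besides $i$, so there are $O(n^k)$ such pairs. By Lemma 4(a), each contributes $O(n^{-k}\ell^{-2j'/5})$. This proves the first estimate.

An entry of $\Phi^\intercal X^j\Phi$ is $n^{-1}$ times a similar sum over walks with a free starting point. Two walks have zero covariance unless they share an edge. If they do, and their union has $k$ edges, then it has at most $k+1$ nodes. The covariance is $O(n^{-k})$, because every fixed positive integer moment of $|\bar W_e|$ is $O(1/n)$. So the entry has variance $O(1/n)$, which proves the second estimate.

By (A.3), (B.7) and the Cauchy–Schwarz inequality, $\Gamma_0=\mathrm{diag}(I_K,0)+o(1)$ and $\Gamma_1,\Gamma_2=o(1)$.

Let $\Pi=I_K-K^{-1}1_K1_K^\intercal$. Every permutation of the labels is induced by a permutation of the nodes that preserves the law of $W$. Hence every $K\times K$ block of $\Gamma_j$ is a linear combination of $I_K$ and $1_K1_K^\intercal$. In particular, $\Gamma_j$ commutes with $\tilde\Pi=\mathrm{diag}(\Pi,\Pi)$.

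**Step 3: The leading eigenvectors miss the community contrasts.** By Lemma 2,
$$M=X+\Phi\Omega\Phi^\intercal+\mathcal R,\qquad\Omega=\begin{pmatrix}\Lambda&I_K\\I_K&0\end{pmatrix}.$$
The matrix $\Omega$ is bounded and commutes with $\tilde\Pi$. Let $(z,u)$ be a leading eigenpair, and put $w=\Phi^\intercal u$. Iterating $zu=Xu+\Phi\Omega w+\mathcal Ru$ gives
$$u=\sum_{j=0}^2z^{-j-1}X^j(\Phi\Omega w+\mathcal Ru)+z^{-3}X^3u.$$
Multiply by $\Phi^\intercal$, and use (B.6), (B.7) and $\|\mathcal R\|=O_P(1/\ell)$. Uniformly over the leading eigenpairs,
$$w=\sum_{j=0}^2z^{-j-1}\Gamma_j\Omega w+O_P(\ell^{-3/5}).$$
Apply $\tilde\Pi$ and write $\tilde\Pi w=(w',w'')$. Since $\Lambda\Pi=s\Pi$,
$$(w',w'')=z^{-1}(sw'+w'',\,0)+o(1)\,\|(w',w'')\|_2+O_P(\ell^{-3/5}).$$
By (B.6), $1/|z|$ is bounded and $|1-s/z|$ is bounded away from zero. So $w'=\Pi Q^\intercal u$ is $O_P(\ell^{-3/5})$, and
$$\|\Pi Q^\intercal U\|_F^2=O_P(\ell^{-6/5}). \tag{B.8}$$

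**Step 4: The $k$-means step.** Let $y_i$ be the $i$th row of $U$ minus the average row, and put $y(I)=\sum_{i\in I}y_i$. An optimal $k$-means partition $(\hat G_k)$ maximizes $\sum_k\|y(\hat G_k)\|_2^2/|\hat G_k|$. Call the maximum $\zeta$. Refining a partition cannot decrease this sum. Comparison with the partition $\{I,I^c\}$ therefore gives
$$\|y(I)\|_2^2\le\zeta|I|\quad\text{for every set }I. \tag{B.9}$$

Since $K\ge2$, the column space of $U$ contains a unit vector orthogonal to $1_n$. After a change of sign, its positive entries $u_{(1)}\ge u_{(2)}\ge\cdots$ have sum of squares at least $1/2$. Applying (B.9) to the nodes with the $j$ largest entries gives $ju_{(j)}^2\le\zeta$. Summing over $j$ yields
$$\zeta\ge\frac1{2(1+\ell)}. \tag{B.10}$$

Suppose that $L=L(\hat\Theta,\Theta)<1/8$, and label the clusters optimally. Then $|\hat G_k|\ge(1-L)n/K$. The sets $\hat G_k\setminus G_k$ have total size $Ln/K$, and so do the sets $G_k\setminus\hat G_k$. We also have
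$$y(\hat G_k)=y(G_k)+y(\hat G_k\setminus G_k)-y(G_k\setminus\hat G_k),\qquad\frac Kn\sum_k\|y(G_k)\|_2^2=\|\Pi Q^\intercal U\|_F^2.$$
With (B.9), these facts give
$$\zeta\le\frac3{1-L}\Big(\|\Pi Q^\intercal U\|_F^2+2L\zeta\Big).$$
Hence $\zeta/8\le(1-7L)\zeta\le3\|\Pi Q^\intercal U\|_F^2$. This is incompatible with (B.8) and (B.10), except on an event of vanishing probability. ∎
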